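# Everyone an Introvert: Low-Diameter Partitions with a Guarantee at Every Vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

In the introvert clustering of Chang and Dolatabadi, clusters have weak diameter $O(\log n)$ and each clustered vertex keeps almost half of its neighbors, but some vertices may stay unclustered. We ask what fraction $\alpha$ can be guaranteed when *every* vertex must join a cluster of diameter at most $D$.

For both weak and strong diameter, the worst-case answer over $n$-vertex graphs is
$$
\alpha=n^{-\Theta(1/\sqrt D)}\quad\text{for }3\le D\le\Big(\frac{\log n}{\log\log n}\Big)^2,
\qquad
\alpha=\Theta\Big(\frac{\log D}{\log n}\Big)\quad\text{for }\log^{2+\delta}n\le D\le n,
$$
where $\delta>0$ is any constant. At logarithmic diameter, the guarantee thus falls from almost $1/2$ to $2^{-\Theta(\sqrt{\log n})}$. For weak diameter, we attain both bounds in $O(D+\log^*n)$ randomized $\mathsf{LOCAL}$ rounds.

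For constant fractions and weak diameter, we find sharp thresholds. If $\frac1{k+1}<\alpha<\frac1k$, the required diameter is $n^{1/k}$ up to polylogarithmic factors. In graphs excluding a fixed minor, $\alpha=\frac13-\varepsilon$ is possible with diameter $O(\log n)$, and the constant $1/3$ is optimal already for planar graphs.

## 1 Introduction

Let $G=(V,E)$ be a simple connected graph with at least two and at most $n$ vertices. The *weak diameter* of a set $C\subseteq V$ is measured in $G$, and its *strong diameter* is measured in $G[C]$. The diameter of a partition is the largest diameter of its clusters.

Our algorithms run in the $\mathsf{LOCAL}$ model: vertices know $n$, have distinct $O(\log n)$-bit identifiers, and exchange arbitrary messages in synchronous rounds. Logarithms are to base two, and $\widetilde O(\cdot)$ hides powers of $\log\log n$.

### 1.1 Introvert Partitions

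Chang and Dolatabadi [CD26] construct clusters of weak diameter $O(\log n)$ that contain most edges, such that each clustered vertex has a $(\frac12-\varepsilon)$-fraction of its neighbors in its own cluster. They enforce this by expelling the vertices that violate it. To cover the whole graph they use $O(\log n)$ overlapping layers. We ask what is possible with one layer and no expulsions.

**Definition 1 (Introvert partition).** A partition of $V$ is *$\alpha$-introvert* if $|N(v)\cap C|\ge\alpha\deg(v)$ for every cluster $C$ and every $v\in C$.

For an integer $D$, let $\alpha_{\rm w}(n,D)$ be the largest $\alpha$ such that every $G$ has an $\alpha$-introvert partition of weak diameter at most $D$. Define $\alpha_{\rm s}(n,D)\le\alpha_{\rm w}(n,D)$ in the same way for strong diameter.

**Cohesive sets.** The clusters in Definition 1 are the $\alpha$-cohesive sets of Morris [Mor00]. Partitions into two such sets have been studied without a diameter constraint [Sti96, BL16]. With a diameter constraint, the only bound we know is the example in [CD26] showing that fractions above $1/2$ can force very large diameter.

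**Sparse partitions.** A partition is *$(R,k)$-sparse* if every ball of radius $R$ meets at most $k$ clusters. This notion is due to Jia et al. [JLN+05]. Filtser [Fil20] showed that the clustering of Miller, Peng, and Xu [MPX13] is $(1,O(n^{O(1/D)}\log n))$-sparse at strong diameter $D$.

At diameter $O(\log n)$, each vertex therefore has an $\Omega(1/\log n)$-fraction of its neighbors in *some* cluster. If it moves there, however, those neighbors may move elsewhere. Our main result shows that this difficulty costs more than any polylogarithmic factor.

**Theorem 1 (The trade-off).** *Fix a constant $\delta>0$. For all sufficiently large $n$, both $\alpha_{\rm w}(n,D)$ and $\alpha_{\rm s}(n,D)$ are*

* *(a) $n^{-\Theta(1/\sqrt D)}$ if $3\le D\le(\log n/\log\log n)^2$;*
* *(b) $\Theta(\log D/\log n)$ if $\log^{2+\delta}n\le D\le n$.*

*Between these ranges, both are $O(\log\log n/\log n)$, and both reach $\Omega(1/\log n)$ at some $D=O(\log^2n/\log\log n)$.*

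We do not have matching bounds in the window between (a) and (b).

### 1.2 Constant Fractions

The $1/2$ barrier of [CD26] is the first in an infinite sequence of barriers.

**Theorem 2 (Sharp thresholds).**

* *(a) Fix an integer $k\ge1$ and a constant $\alpha$ with $\frac1{k+1}<\alpha<\frac1k$. Every $G$ has an $\alpha$-introvert partition of weak diameter $O(n^{1/k}\log^2n)$, and some graphs require weak diameter $\Omega(n^{1/k})$.*
* *(b) Fix a graph $H$ and a constant $\varepsilon>0$. Every $H$-minor-free $G$ has a $(\frac13-\varepsilon)$-introvert partition of weak diameter $O(\log n)$. If $H$ is planar, $\frac13$ can be replaced by $\frac12$. For any $\alpha>\frac13$ some planar graphs require weak diameter $\Omega(\sqrt n)$, and for any $\alpha>\frac12$ the $n$-vertex path requires weak diameter $n-1$.*

**Table 1.** Comparison with prior work. All diameters are weak.

| Vertices clustered | Graphs | Diameter | Fraction kept | Reference |
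|---|---|---|---|---|
| Some | General | $O(\log n)$ | $\frac12-\varepsilon$ | [CD26] |
| All | General | $\Theta(\log n)$ | $2^{-\Theta(\sqrt{\log n})}$ | Theorem 1 |
| All | General | $\log^{2+\delta}n$ | $\Theta(\log\log n/\log n)$ | Theorem 1 |
| All | General | $O(n^{1/k}\log^2n)$ | $\frac1k-\varepsilon$ | Theorem 2 |
| All | $H$-minor-free | $O(\log n)$ | $\frac13-\varepsilon$ | Theorem 2 |

### 1.3 Distributed Algorithms

For weak diameter, the trade-off can be attained in essentially the time needed to send a message across a cluster.

**Theorem 3 (Distributed construction).** *An $\alpha$-introvert partition of weak diameter at most $D$ can be computed with high probability in $O(D+\log^*n)$ rounds, with $\alpha=n^{-O(1/\sqrt D)}$ in range (a) of Theorem 1 and $\alpha=\Omega(\log D/\log n)$ in range (b). Deterministically, an $\Omega(1/\log n)$-introvert partition of weak diameter $O(\log^2n)$ can be computed in $\widetilde O(\log^3n)$ rounds.*

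### 1.4 Our Technique: Limiting How Far Labels Travel

We view a partition as a labeling of the vertices. A vertex that sees only $k$ labels can satisfy itself by adopting the most frequent one. Repeated adoptions, however, carry labels across the graph and destroy the bound $k$.

**Where the square root comes from.** We show that, at the price of a factor $n^{-O(1/r)}$ in the guarantee, labels need only travel distance $O(r)$. With clusters of diameter $D$, about $n^{O(r/D)}\log n$ labels are then visible at any vertex. The two losses balance at $r=\sqrt D$. Our lower bound forces both losses, using trees of depth $r$ to drag labels along the edges of a high-girth graph.

**Stabilization.** The sharp constants come from a statement about arbitrary partitions. Call a labeling *$\gamma$-stable* if every vertex has at least $\gamma$ times as many neighbors with its own label as with any other single label. The $1$-stable labelings are the equilibria of label propagation [RAK07].

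**Theorem 4 (Stabilization).** *For every partition $\mathcal P$ of $V$ and every integer $r\ge1$, there is an $n^{-4/r}$-stable labeling $x:V\to\mathcal P$ with $\operatorname{dist}(v,x(v))\le2r$ for all $v$.*

Starting from singletons gives a $(1-\varepsilon)$-stable partition of weak diameter $O(\varepsilon^{-1}\log n)$. So an approximate plurality at every vertex is possible at logarithmic diameter, although a constant fraction is not.

### 1.5 Roadmap

Section 2 gives the construction for Theorem 1. Section 3 proves Theorem 4 and the positive parts of Theorem 2. Section 4 gives the lower bounds that complete Theorems 1 and 2. Section 5 proves Theorem 3, and Section 6 lists open problems.

## 2 Introvert Partitions of Small Strong Diameter

We develop the tools first and then combine them. Section 5 reuses all of them.

### 2.1 Head Starts and Lonely Vertices

Fix a constant $c\ge3$; we take $c=3$ outside Section 5. Given $D_0>0$ and $R\ge1$, set
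$$\beta=\frac{2c\ln n}{D_0},\qquad q=1-e^{-2\beta R}=1-n^{-4cR/D_0}.$$

In the *MPX clustering* of a graph on at most $n$ vertices, each vertex $u$ draws an independent exponential head start $h(u)$ of rate $\beta$. Each vertex $v$ joins the center $u$ in its component that maximizes $f_u(v)=h(u)-\operatorname{dist}(u,v)$.

A center is a *contender* at $v$ if its value is within $2R$ of the maximum. A vertex is *deep* if it has only one contender. The following facts are known [MPX13, MPVX15, Fil20].

**Lemma 1 (MPX clustering).**

1. *With probability at least $1-n^{1-c}$, all head starts are at most $D_0/2$, and then every vertex is within distance $D_0/2$ of its center.*
2. *A given vertex has more than $j$ contenders with probability at most $q^j$.*
3. *The center of every cluster within distance $R$ of $v$ is a contender at $v$. In particular, deep vertices of different clusters are more than $R$ apart.*
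4. *A shortest path from a deep vertex to its center consists of deep vertices of the same cluster.*

*Proof.* Item 1 follows from a union bound and $f_v(v)\ge0$. Item 3 holds because each $f_u$ is 1-Lipschitz. For item 4, a step toward the center raises its value by one and any other value by at most one.

For item 2, condition on which $j$ centers have the largest values, and on all other head starts. Let $z$ be the largest remaining value. The top $j$ values are independent, each conditioned to exceed $z$. For there to be more than $j$ contenders, all of them must be at most $z+2R$. By memorylessness, each is so with probability at most $q$. ∎

Let $k(R,D_0)$ be the least integer $k$ with $q^k\le n^{-c}$. With probability at least $1-2n^{1-c}$, the clustering is $(R,k(R,D_0))$-sparse and has weak diameter at most $D_0$. Since $q\le\exp(-n^{-4cR/D_0})$,
$$k(R,D_0)\le\big\lceil c\,n^{4cR/D_0}\ln n\big\rceil.\tag{1}$$
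Also $q\le4cR\ln n/D_0$. If $R=O(\log n)$, $D_0=D/2$, and $\log^{2+\delta}n\le D\le n$, this gives $q\le D^{-\Omega(1)}$, and so
$$k(R,D/2)=O(\log n/\log D).\tag{2}$$

Call a vertex *lonely* if it has no neighbor in its own cluster.

**Lemma 2 (Lonely vertices).** *In $O(\log^*n)$ rounds, a partition of weak diameter $D'$ can be turned into one of weak diameter at most $\max\{D'+2,3\}$ with no lonely vertex. No vertex loses a neighbor from its own cluster. Starting from singletons, the result is $\frac1n$-introvert and has strong diameter at most $3$.*

*Proof.* Each lonely vertex points to an arbitrary neighbor. The pointers between lonely vertices form an oriented pseudoforest, in which we compute a maximal matching by Cole–Vishkin coloring [CV86]. Matched pairs become new clusters. Every other lonely vertex points to a matched or non-lonely vertex, and joins that vertex's cluster. ∎

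### 2.2 Thickening a Set

The trimming of [CD26] can disconnect a cluster. We instead enlarge a given set to a cohesive one while controlling distances inside it. The proof uses an exponentially weighted energy, a device familiar from majority dynamics and unfriendly colorings [GH00, CT20]. Here the weights depend on distances within the current set.

**Lemma 3 (Thickening).** *Let $H$ be a graph on at most $n$ vertices, let $S\subseteq V(H)$, let $r\ge1$ be an integer, and put $\lambda=n^{2/r}$. There is a set $A\supseteq S$ such that every $v\in A$ satisfies*
$$|N_H(v)\cap A|\ge\frac{\deg_H(v)}{2\lambda}\qquad\text{and}\qquad\operatorname{dist}_{H[A]}(v,S)\le r.$$

*Proof.* Start with $A=V(H)$, and repeatedly delete a vertex outside $S$ that violates either condition. We show that at the end the vertices of $S$ have lost no neighbors.

For $v\in A$, let $d(v)=\operatorname{dist}_{H[A]}(v,S)$, and let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ count its neighbors inside and outside $A$. With the convention $\lambda^{-\infty}=0$, define
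$$W=\sum_{v\in A}\mathrm{out}(v)\,\lambda^{-d(v)}.$$
Initially $W=0$. Deletions never decrease $d$, and every neighbor $u\in A$ of $v$ has $d(u)\ge d(v)-1$. Hence deleting $v$ increases $W$ by at most
$$\mathrm{in}(v)\lambda^{1-d(v)}-\mathrm{out}(v)\lambda^{-d(v)}.$$

If $v$ violates the first condition, then $\lambda\,\mathrm{in}(v)<\deg_H(v)/2<\mathrm{out}(v)$, so $W$ does not increase. If it violates the second, the increase is at most $\mathrm{in}(v)\lambda^{-r}=\mathrm{in}(v)/n^2$.

Each edge is counted in $\mathrm{in}(v)$ for at most one deletion. Thus finally $W\le|E(H)|/n^2<1$. Every $v\in S$ has $d(v)=0$, and therefore $\mathrm{out}(v)=0$. ∎

### 2.3 Founders and Followers

Our constructions give each vertex a permanent label and a *rank* $\rho(v)$, in one of two ways.

* A *founder* is handed a label and has rank $0$.
* A *follower* $v$ is handed a nonempty set $Y(v)$ of already labeled neighbors. Its rank $\rho(v)$ is the least integer such that at least half of $Y(v)$ has rank below $\rho(v)$. It adopts a most frequent label among these vertices of lower rank.

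Two properties are immediate.

* **(F1)** A path of length at most $\rho(v)$, all of whose vertices have the label of $v$, joins $v$ to a founder.
* **(F2)** If $Y(v)$ carries at most $k$ labels, then at least $|Y(v)|/(2k)$ neighbors share the label of $v$.

The next lemma keeps ranks small, even when the sequence of adoptions is long.

**Lemma 4 (Ranks).** *Let $\lambda>1$ and $\eta=1/(8\lambda)$. Let $F$ be a set of followers with positive weights $\mu(v)$. Suppose that each $v\in F$ satisfies $|Y(v)|\ge(1-\eta)\mu(v)$ and belongs to $Y(w)$ for at most $\eta\mu(v)$ vertices $w\in F$. With $Z=\bigcup_{v\in F}Y(v)\setminus F$,*
$$\sum_{v\in F}\mu(v)\lambda^{\rho(v)}\le4\lambda\sum_{u\in Z}\deg(u)\lambda^{\rho(u)}.$$

*Proof.* Write $\sigma_F$ and $\sigma_Z$ for the two sums. By the minimality of $\rho(v)$, more than half of $Y(v)$ has rank at least $\rho(v)-1$. Hence
$$(1-\eta)\mu(v)\lambda^{\rho(v)}\le2\lambda\sum_{u\in Y(v)}\lambda^{\rho(u)}.$$
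Summing over $F$ gives $(1-\eta)\sigma_F\le2\lambda(\sigma_Z+\eta\sigma_F)$. The claim follows because $1-\eta-2\lambda\eta\ge1/2$. ∎

### 2.4 Constructing the Partition

**Lemma 5.** *Let $r\ge1$ be an integer, $D_0>0$, $R=6r+4$, and $k=k(R,D_0)$. Then $G$ has an $\alpha$-introvert partition of strong diameter at most $D_0+6r+2$, where*
$$\alpha=\min\Big\{\frac{n^{-4/r}}{16},\ \frac1{3k}\Big\}.$$

*Proof.* If $k\ge n$, Lemma 2 suffices, so assume $k<n$. Set $\lambda=n^{2/r}$ and $\eta=1/(8\lambda)$.

**The construction.** We run $k$ phases. Let $H_j$ be the graph induced by the vertices that are unlabeled at the start of phase $j$.

1. Compute an MPX clustering of $H_j$. The deep vertices of each cluster, if there are any, form a *seed*.
2. Apply Lemma 3 in $H_j$ to each seed $S$, obtaining a set $A_S$. Its vertices become founders with a fresh label. These sets are disjoint, as seeds are more than $R>2r$ apart in $H_j$.
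3. While some unlabeled $v$ has at least $(1-\eta)\deg(v)$ labeled neighbors, make it a follower, with $Y(v)$ the set of these neighbors.

In each phase, an unlabeled vertex is deep with probability at least $1-q$. So the probability that some vertex is never labeled, or that Lemma 1(1) fails in some phase, is at most $nq^k+kn^{-2}<1$. Fix an outcome in which neither happens, and let the clusters be the label classes.

**Strong diameter.** Apply Lemma 4 to all followers, with $\mu=\deg$. Its hypothesis holds because a follower $v$ has at most $\eta\deg(v)$ neighbors labeled after it. The set $Z$ consists of founders, and $\lambda^r=n^2\ge4$, so every follower satisfies
$$\lambda^{\rho(v)}\le4\lambda n^2\le\lambda^{2r+1}.$$
By (F1) and Lemma 3, every vertex is therefore joined to the seed of its label by a path of length at most $3r+1$ inside its cluster. Seeds have strong diameter at most $D_0$ by Lemma 1, which gives the diameter bound.

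**Founders.** When phase $j$ starts, step 3 of the previous phase, if any, has finished. So every vertex $v$ of $H_j$ has $\deg_{H_j}(v)\ge\eta\deg(v)$. By Lemma 3, a founder keeps at least an $\eta/(2\lambda)=n^{-4/r}/16$ fraction of its neighbors.

**Followers.** We claim that $Y(v)$ carries at most one label created in each phase. Suppose it carries the labels of two seeds $S\ne S'$ of phase $j$. Then $v$, and every vertex with either label, was labeled in phase $j$ or later, and so lies in $H_j$. The paths above give
$$\operatorname{dist}_{H_j}(S,S')\le2(3r+1)+2=R,$$
contradicting Lemma 1(3). By (F2), $v$ keeps at least a $(1-\eta)/(2k)\ge1/(3k)$ fraction of its neighbors. ∎

*Proof of the constructive part of Theorem 1.* In range (a), Lemma 2 handles $D<200$. For $D\ge200$, apply Lemma 5 with $r=\lfloor\sqrt D\rfloor$ and $D_0=D/2$, so that the diameter is at most $D$. In this range $\log n\le n^{1/\sqrt D}$, so (1) gives $k=n^{O(1/\sqrt D)}$, and hence $\alpha=n^{-O(1/\sqrt D)}$.

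In range (b), take $r=\lceil\log n\rceil$ and $D_0=D/2$, and use (2).

For the window, take $r=\lceil4\log n/\log\log n\rceil$ and $D_0=R\log n$. Then $n^{-4/r}\ge1/\log n$, and $k=O(\log n)$ by (1). ∎

## 3 Stabilizing a Partition

Section 2 loses constant factors. To avoid this, we maximize a potential that rewards agreement along edges and discounts labels used far from their original cluster. An exchange argument shows that distant use of a label dies out geometrically. Related arguments bound the reach of improving sets in local potential problems [BBd+25].

### 3.1 Proof of Theorem 4

Set $p=n^{-2/r}$ and $\gamma=p^2$. Let $L_t(v)=\{P\in\mathcal P:\operatorname{dist}(v,P)\le t\}$.

**A random labeling for comparison.** We use the rounding of Calinescu, Karloff, and Rabani [CKR04], with the telescoping analysis of Mendel and Naor [MN07]. Choose $t\in\{1,\dots,r\}$ and an ordering of $\mathcal P$ uniformly and independently. Let $y(v)$ be the first member of $L_t(v)$.

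Fix an edge $uv$ and write $a_t=|L_t(u)|$. Both $L_t(u)$ and $L_t(v)$ contain $L_{t-1}(u)$ and are contained in $L_{t+1}(u)$. By the AM–GM inequality,
$$\Pr[y(u)=y(v)]\ge\frac1r\sum_{t=1}^r\frac{a_{t-1}}{a_{t+1}}\ge\Big(\frac{a_0a_1}{a_ra_{r+1}}\Big)^{1/r}\ge p.\tag{3}$$

**The potential.** Under a labeling $x:V\to\mathcal P$, the *displacement* of $v$ is $\operatorname{dist}(v,x(v))$. A monochromatic edge has value $1$ if both ends have displacement at most $r$, and value $\gamma$ otherwise. All other edges have value $0$. Choose $x$ to maximize the total value.

**Stability.** Changing the label of $v$ loses at most $1$ for each neighbor with the old label, and gains at least $\gamma$ for each neighbor with the new label. So $x$ is $\gamma$-stable. In particular, every vertex shares its label with some neighbor.

**Displacement.** Let $T_t$ be the set of vertices of displacement greater than $t$, and let $m_t$ count the monochromatic edges inside $T_t$. For $t\ge r$, consider replacing $x$ by $y$ on $T_t$. Only edges touching $T_t$ change value.

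Before the replacement, a monochromatic edge touching $T_t$ has value $\gamma$. The displacements of its ends differ by at most one, so it lies inside $T_{t-1}$. The affected edges therefore have total value at most $\gamma m_{t-1}$.

After the replacement, all vertices of $T_t$ have displacement at most $r$. By (3), the affected edges have expected total value at least $pm_t$.

The maximality of $x$ gives $pm_t\le\gamma m_{t-1}$, that is, $m_t\le pm_{t-1}$. Therefore
$$m_{2r-1}\le p^r|E|=|E|/n^2<1.$$
A vertex of displacement at least $2r+1$, together with a neighbor of the same label, would give a monochromatic edge inside $T_{2r-1}$. So no such vertex exists. ∎

### 3.2 From Sparse Partitions to Introvert Partitions

**Corollary 1.** *If $G$ has a $(2r+1,k)$-sparse partition of weak diameter $D_0$, then it has an $(n^{-4/r}/k)$-introvert partition of weak diameter at most $D_0+4r$.*

*Proof.* Apply Theorem 4. The labels on $N(v)$ lie in $L_{2r+1}(v)$, so one of them occurs at least $\deg(v)/k$ times. Now use stability. ∎

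For minor-free graphs we use the following bound on their Assouad–Nagata dimension.

**Theorem 5 (Liu [Liu23, Theorems 1.3 and 1.4]; Distel [Dis23]).** *For every graph $H$ there is a constant $c_H$ such that the following holds for all $s>0$. The vertices of any $H$-minor-free graph are covered by three families of sets of weak diameter at most $c_Hs$, where distinct sets in one family are more than $s$ apart. If $H$ is planar, two families suffice.*

*Proof of the positive parts of Theorem 2.* For (a), choose $r=O(\log n)$ with $n^{-4/r}\ge\alpha k$. Run the MPX clustering with $R=2r+1$ and $D_0=12R(2n)^{1/k}\ln n$, so that $q^k\le1/(2n)$. By Lemma 1, with probability at least $\frac12-n^{-2}>0$ it is $(R,k)$-sparse and has weak diameter at most $D_0$. Apply Corollary 1.

For (b), choose $r=O(\log n)$ with $n^{-4/r}\ge1-\varepsilon$. Apply Theorem 5 with $s=4r+2$, and assign each vertex to one set containing it. A ball of radius $2r+1$ meets at most one set of each family. Corollary 1 therefore applies with $k=3$, or with $k=2$ if $H$ is planar. ∎

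## 4 Lower Bounds

The two ranges of Theorem 1 have different obstructions.

### 4.1 Large Diameter: Dimension

The first obstruction is topological, in the spirit of the network decomposition lower bound of Linial and Saks [LS93]. We use Lebesgue's covering theorem: if finitely many closed sets cover a $d$-dimensional cube and none meets two opposite facets, then some point lies in at least $d+1$ of them.

**Lemma 6.** *For all integers $d,D\ge1$, there is a connected graph on at most $(2d(D+2))^d$ vertices that has no $\alpha$-introvert partition of weak diameter at most $D$ for any $\alpha>1/(d+1)$. For $d=2$ it is planar.*

*Proof.* Take the standard triangulation of $[0,D+1]^d$, which cuts each unit cube into $d!$ simplices. Start with its 1-skeleton. For every $d$-simplex, add a *witness* vertex adjacent to exactly its $d+1$ corners.

The graph has $(D+2)^d+d!(D+1)^d$ vertices, which is within the stated bound, and it is planar when $d=2$. The distance between two grid points is at least their $\ell_\infty$ distance.

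Consider a partition of weak diameter at most $D$. For a grid point $w$, let $\varphi_w$ be the function that is affine on each simplex, equals $1$ at $w$, and vanishes at the other grid points. For each cluster $C$, define the closed set
$$F_C=\{z:\varphi_w(z)\ge1/(d+1)\text{ for some grid point }w\in C\}.$$
These sets cover the cube. If $F_C$ meets a facet, then $C$ contains a grid point on that facet. Hence no $F_C$ meets two opposite facets.

Some point therefore lies in $d+1$ of these sets. A $d$-simplex containing it has its corners in $d+1$ different clusters. Its witness keeps at most one of its $d+1$ neighbors. ∎

### 4.2 Small Diameter: Trees Along a High-Girth Graph

**Lemma 7.** *For all integers $b\ge2$ and $r\ge1$, there is a connected graph on at most $b^{19r}$ vertices that has no $\frac1b$-introvert partition of weak diameter at most $r^2$.*

*Proof.* Erdős and Sachs [ES63] showed that for all $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ on at most $4d^g$ vertices. Take $d=b(b+1)$ and $g=2r+2$, and let $H$ be a component of the bipartite double cover of this graph. Then $H$ is $d$-regular with girth at least $2r+2$, and its sides $T,X$ satisfy $|T|=|X|\le4d^{2r+2}$.

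**The graph.** Keep the vertices of $T$, and replace each $x\in X$ by an independent set $K_x$ of size $b$. Replace each edge $tx$ of $H$ by a complete $b$-ary tree with $r$ levels. Join its root to $t$, and join each of its leaves to all of $K_x$. Call the result $G$. As $d\le b^3$,
$$|V(G)|\le|T|(1+b+db^r)\le b^{6r+8}\cdot b^{r+4}\le b^{19r}.$$

Suppose that $G$ has a $\frac1b$-introvert partition of weak diameter at most $r^2$. For a cluster $C$, put
$$T_C=T\cap C,\qquad X_C=\{x\in X:K_x\cap C\ne\emptyset\},\qquad H_C=H[T_C\cup X_C].$$

**Clusters are dragged down the trees.** A tree vertex has one neighbor above it and $b$ below it. It must keep at least $(b+1)/b>1$ neighbors, so it keeps one below it. Consequently, if $C$ contains the root of the tree for $tx$, then $x\in X_C$.

A vertex $t\in T_C$ keeps at least $d/b=b+1$ roots. Hence $H_C$ has at least $(b+1)|T_C|$ edges.

**Each $H_C$ is a forest.** Project the vertices of $T\cup\bigcup_xK_x$ to $H$ in the natural way. A path in $G$ moves from one projection to a different one only by crossing a tree, which takes at least $r+1$ steps. So any two vertices of $H_C$ are within distance $r^2/(r+1)<r$ in $H$. By the girth bound, a ball of radius $r$ in $H$ induces a tree.

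**Counting.** For every nonempty $H_C$, we obtain $(b+1)|T_C|<|T_C|+|X_C|$, that is, $b|T_C|<|X_C|$. Each $K_x$ meets at most $b$ clusters, so
$$b|T|<\sum_C|X_C|\le b|X|.$$
This contradicts $|T|=|X|$. ∎

### 4.3 Completing the Proofs

*Proof of the remaining part of Theorem 1.* Apply Lemma 7 with $r=\lceil\sqrt D\rceil$ and $b=\lfloor n^{1/(19r)}\rfloor$. This gives
$$\alpha_{\rm w}(n,D)\le2n^{-1/(38\sqrt D)},$$
a bound that holds trivially if $b<2$. In range (a) we have $n^{1/\sqrt D}\ge\log n$, so the factor $2$ is absorbed for large $n$.

Next apply Lemma 6 with $d=\lfloor\log n/\log(2(D+2)\log n)\rfloor$. Since $d\le\log n$, the graph has at most $n$ vertices. Therefore
$$\alpha_{\rm w}(n,D)\le\frac1{d+1}<\frac{\log(2(D+2)\log n)}{\log n},$$
which holds trivially if $d=0$. This gives the claimed bounds in range (b) and in the window. ∎

*Proof of the negative parts of Theorem 2.* Use Lemma 6 with $d=k$ for (a), and with $d=2$ for planar graphs. On a path, $\alpha>1/2$ forces every vertex to keep all of its neighbors, so there is only one cluster. ∎

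## 5 Distributed Construction

Step 3 in Lemma 5 is sequential. We now give two local procedures that turn a sparse partition into an introvert one of small weak diameter.

### 5.1 Small Diameter: Random Choices

**Lemma 8.** *Given an $(r,k)$-sparse partition $\mathcal P$ of weak diameter $D_0$, an $\Omega(n^{-2/r}/(k\log n))$-introvert partition of weak diameter at most $D_0+2r+2$ can be computed with high probability in $O(D_0+r+\log^*n)$ rounds.*

*Proof.* Each $P\in\mathcal P$ gathers its $(r+1)$-neighborhood and finds a set $A_P\supseteq P$ as in Lemma 3. Every vertex lies in between $1$ and $k$ of these sets. It picks one of them as its label, uniformly and independently. We then apply Lemma 2. The bounds on diameter and rounds are immediate.

Let $\theta=n^{-2/r}/2$, and condition on the choice of $v$. The number of neighbors making the same choice is a sum of independent indicators with mean at least $\theta\deg(v)/k$.

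If $\theta\deg(v)/k\ge8c\ln n$, a Chernoff bound shows that $v$ keeps at least $\theta\deg(v)/(2k)$ neighbors, except with probability $n^{-c}$. Otherwise, the single neighbor guaranteed by Lemma 2 is already a $\theta/(8ck\ln n)$ fraction of $N(v)$. ∎

### 5.2 Large Diameter: Flattening the Layers

Here we use the layered introvert network decomposition as a black box, with $\varepsilon=1/4$.

**Theorem 6 (Chang and Dolatabadi [CD26]).** *There are families $\mathcal C_1,\dots,\mathcal C_\ell$ with $\ell=O(\log n)$, each consisting of disjoint clusters of weak diameter at most $D_1=O(\log n)$, such that every edge lies inside some cluster. If $G_i$ consists of the edges inside no cluster of an earlier family, then each $v\in C\in\mathcal C_i$ has at least a quarter of its $G_i$-neighbors in $C$. The families can be computed in $O(\log^2n)$ rounds with high probability, and in $\widetilde O(\log^2n)$ rounds deterministically.*

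**Lemma 9 (Flattening).** *Let $R=D_1+6\ell+\lceil2\log n\rceil+1$. Given these families and an $(R,k)$-sparse partition $\mathcal P$ of weak diameter $D_0$, a $\frac1{64k}$-introvert partition of weak diameter at most $D_0+2R$ can be computed deterministically in $O(\ell D_1)$ rounds.*

*Proof.* Let $M(v)$ be the set of neighbors of $v$ in the earliest cluster containing $v$, and put $\mu(v)=|M(v)|$. All edges at $v$ are still present in that layer, so $\mu(v)\ge\deg(v)/4$.

**The algorithm.** Process the layers in increasing order. Each cluster $C$ of the current layer does the following in $O(D_1)$ rounds.

1. While some unlabeled $v\in C$ has at least $\frac{15}{16}\mu(v)$ labeled vertices in $M(v)$, make it a follower, with $Y(v)$ the set of these vertices.
2. Make all remaining unlabeled vertices of $C$ founders. Their common label is the member of $\mathcal P$ containing the vertex of $C$ with the smallest identifier.

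Every vertex is labeled in the earliest cluster containing it.

**Ranks.** Let $\Psi_i$ be the sum of $\deg(v)2^{\rho(v)}$ over the vertices labeled in the first $i$ layers. Apply Lemma 4 with $\lambda=2$ to the followers of layer $i$.

The hypothesis holds: within this layer, $v\in Y(w)$ requires that $w\in M(v)$ was unlabeled when $v$ was labeled, and there are at most $\mu(v)/16$ such $w$. The set $Z$ consists of vertices labeled in earlier layers. Since $\deg\le4\mu$, the new followers contribute at most $32\Psi_{i-1}$. Thus
$$\Psi_i\le33\Psi_{i-1}+\sum_{v\text{ founder in layer }i}\deg(v).$$
It follows that $\Psi_\ell\le33^\ell n^2$, so every rank is at most $6\ell+2\log n$.

**The guarantee.** A founder is within distance $D_1$ of its label. By (F1), every vertex is within distance $R-1$ of its label. This gives the diameter bound, and by sparsity every neighborhood carries at most $k$ labels.

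By (F2), a follower keeps at least $15\deg(v)/(128k)$ neighbors. A founder $v$ has more than $\mu(v)/16\ge\deg(v)/64$ neighbors that become founders in the same step, and all of them share its label. ∎

### 5.3 Proof of Theorem 3

The MPX clustering takes $O(D_0)$ rounds when head starts are capped at $D_0/2$. By Lemma 1, the cap has no effect with high probability.

**Range (a).** For $D<200$, use Lemma 2. Otherwise, run the MPX clustering with $R=r=\lfloor\sqrt D\rfloor$ and $D_0=D/2$, and apply Lemma 8. By (1) and $\log n\le n^{1/\sqrt D}$, the guarantee is $n^{-O(1/\sqrt D)}$.

**Range (b).** Take $R=O(\log n)$ from Lemma 9 and run the MPX clustering with $D_0=D/2$. By (2), it is $(R,O(\log n/\log D))$-sparse with high probability. Theorem 6 and Lemma 9 take another $O(\log^2n)=O(D)$ rounds.

**The deterministic algorithm.** Ghaffari and Grunau [GG24] compute, in $\widetilde O(\log^2n)$ rounds, a partition into clusters of diameter $O(\log n)$ that are properly colored with $O(\log n)$ colors. Running their algorithm on the power graph $G^{2R}$ takes $\widetilde O(\log^3n)$ rounds and gives weak diameter $O(\log^2n)$ in $G$.

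A ball of radius $R$ in $G$ is a clique in $G^{2R}$, so it meets at most one cluster of each color. We finish with Theorem 6 and Lemma 9, using $k=O(\log n)$. ∎

## 6 Conclusions and Open Problems

Requiring every vertex to be an introvert changes the problem substantially. At small diameter, trees of logarithmic or smaller depth force clusters to spread. At large diameter, the obstruction is dimension.

Three questions remain.

1. What is the exact trade-off in the window around $D=\log^2n$?
2. What diameter is needed at the critical values $\alpha=1/k$, and does Theorem 2(a) hold for strong diameter?
3. Can the strong-diameter partitions of Theorem 1 be computed in $O(D+\log^*n)$ rounds?

## References

[BBd+25] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038.

[BL16] A. Ban, N. Linial. Internal partitions of regular graphs. *J. Graph Theory*, 2016.

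[CD26] Y.-J. Chang, N. Dolatabadi. Introvert clustering for distributed graph algorithms. arXiv:2609.10044.

[CKR04] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2004.

[CT20] C. Conley, O. Tamuz. Unfriendly colorings of graphs with finite average degree. *Proc. London Math. Soc.*, 2020.

[CV86] R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 1986.

[Dis23] M. Distel. Proper minor-closed classes of graphs have Assouad–Nagata dimension 2. arXiv preprint, 2023.

[ES63] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

[Fil20] A. Filtser. Scattering and sparse partitions, and their applications. arXiv:2001.04447.

[GG24] M. Ghaffari, C. Grunau. Near-optimal deterministic network decomposition and ruling set, and improved MIS. *FOCS*, 2024.

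[GH00] Y. Ginosar, R. Holzman. The majority action on infinite graphs: strings and puppets. *Discrete Math.*, 2000.

[JLN+05] L. Jia, G. Lin, G. Noubir, R. Rajaraman, R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. *STOC*, 2005.

[Liu23] C.-H. Liu. Assouad–Nagata dimension of minor-closed metrics. arXiv:2308.12273.

[LS93] N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.

[MN07] M. Mendel, A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.

[Mor00] S. Morris. Contagion. *Review of Economic Studies*, 2000.

[MPVX15] G. Miller, R. Peng, A. Vladu, S. C. Xu. Improved parallel algorithms for spanners and hopsets. *SPAA*, 2015.

[MPX13] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[RAK07] U. N. Raghavan, R. Albert, S. Kumara. Near linear time algorithm to detect community structures in large-scale networks. *Phys. Rev. E*, 2007.

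[Sti96] M. Stiebitz. Decomposing graphs under degree constraints. *J. Graph Theory*, 1996.
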